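# Sharp error bounds and expansions for regularized semi-discrete partial optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cances and Leclerc regularize semi-discrete partial optimal transport on the line by giving the density a thickness $\varepsilon$. For a continuous density bounded below on a compact interval, they prove that the dual potential moves by at most $C\varepsilon^2$ when $\varepsilon$ is small, with a constant that grows at least like $N^{9/2}$ in the number of Dirac masses. We show that every component of the error lies in $[0,\varepsilon^2]$. This holds for every $\varepsilon$, in every dimension and without any regularity of the density, and both ends of the interval are optimal. For almost every choice of the masses, each component equals $\varepsilon^2/3+o(\varepsilon^2)$. On the line, for piecewise smooth densities, we obtain an expansion in powers of $\varepsilon^2$ for every choice of the masses, even when the unregularized functional is not twice differentiable at its maximizer. Extrapolation then recovers the unregularized potential to any order. We also prove an explicit fourth-order estimate and a bound on the displacement of the cells that is uniform in $N$.

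## 1. Introduction

In partial optimal transport, only a prescribed amount of mass has to be moved between two measures. The theory for the quadratic cost was developed by Caffarelli and McCann [4] and by Figalli [10]. We consider the semi-discrete case, in which part of a probability density is sent to finitely many points. The dual problem is then the maximization of a concave function of finitely many variables.

### 1.1. Partial transport on the line and its regularization

One-dimensional problems are the building blocks of sliced partial transport [3], and fast algorithms exist when both measures are discrete [2, 3]. Cances and Leclerc [5] studied the semi-discrete problem on the line. They observed that its dual functional can fail to be twice differentiable, which is an obstacle for Newton's method. Their remedy is to spread the density over a strip of half-width $\varepsilon$, and their main theorem bounds the resulting error on the potential by a multiple of $\varepsilon^2$. To our knowledge, this is the best available estimate for this regularization. The corresponding question for entropic regularization, which is a different perturbation, is studied in [1, 8].

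### 1.2. Precise setting

Let $\rho$ be an absolutely continuous probability measure on $\mathbb R^d$, identified with its density, and let $y_1,\dots,y_N$ be distinct points. The target measure is $\sum_i\alpha_i\delta_{y_i}$, where $\alpha$ belongs to
$$\Delta=\{\alpha\in(0,\infty)^N:\ \|\alpha\|_1<1\}.$$
Set $c_i(x)=|x-y_i|^2$ and $u_\psi=\max_{1\le i\le N}(\psi_i-c_i)$. For $\varepsilon\ge0$, the dual functional is
$$\mathcal K^\varepsilon(\psi)=\langle\alpha,\psi\rangle-\int g_\varepsilon(u_\psi)\,d\rho,\qquad \psi\in\mathbb R^N. \tag{1.1}$$
The unregularized problem corresponds to $g_0(s)=s_+$. The regularized problem of [5] corresponds to $g_\varepsilon(s)=\varepsilon^2f^*(s/\varepsilon^2)$, where
$$f^*(s)=\begin{cases}0&\text{if } s<0,\\ \frac23s^{3/2}&\text{if }0\le s\le1,\\ s-\frac13&\text{if } s>1.\end{cases}$$
When the maximizer of $\mathcal K^\varepsilon$ is unique we call it $\psi^\varepsilon$, and we write $\psi^*=\psi^0$. The vector of ones is denoted $\mathbf 1$.

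The theorem of [5] assumes that $d=1$, that the support of $\rho$ is a compact interval, and that on this interval $\rho$ is continuous with $0<\rho_{\min}\le\rho\le\rho_{\max}$. With $\alpha_{\min}=\min_i\alpha_i$, its proof gives
$$\|\psi^\varepsilon-\psi^*\|_2\le C\varepsilon^2\qquad\text{for }\ \varepsilon<\min\Big\{1,\frac{\alpha_{\min}}{2\rho_{\max}}\Big\}. \tag{1.2}$$
For a fixed density and bounded positions, $C$ is of order $N^{7/2}/\alpha_{\min}\ge N^{9/2}$. An example with one Dirac mass, for which the error is equivalent to $\varepsilon^2/3$, shows there that the exponent in (1.2) cannot be increased.

Our main result removes these restrictions, finds the best constant, and describes the error precisely enough to cancel it.

**Theorem 1.** *Let $d\ge1$ and suppose that $\operatorname{spt}\rho$ is connected. Then each $\mathcal K^\varepsilon$ has a unique maximizer, and the following hold.*

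*(i) For every $\alpha\in\Delta$, every $\varepsilon>0$ and every $i$,*
$$0\le\psi_i^\varepsilon-\psi_i^*\le\varepsilon^2. \tag{1.3}$$

*(ii) For Lebesgue-almost every $\alpha\in\Delta$,*
$$\psi^\varepsilon=\psi^*+\frac{\varepsilon^2}{3}\mathbf 1+o(\varepsilon^2).$$

*(iii) Suppose that $d=1$ and that $\rho$ is piecewise $\mathcal C^k$, with positive one-sided limits in the interior of its support. For every $\alpha\in\Delta$ there are vectors $v^{(j)}$ such that*
$$\psi^\varepsilon=\psi^*+\sum_{j=1}^{k+1}\varepsilon^{2j}v^{(j)}+o(\varepsilon^{2k+2}). \tag{1.4}$$
*If moreover $\rho$ is piecewise analytic, then for small $\varepsilon$ the potential $\psi^\varepsilon$ is the sum of a convergent power series in $\varepsilon^2$.*

By (i), inequality (1.2) holds for all $\varepsilon$ with $C=\sqrt N$. For each density with compact connected support, each choice of the $y_i$ and each $\varepsilon$, no smaller constant works for all $\alpha$ (Example 5). In (i) and (ii), connectedness serves only for uniqueness. Theorems 4 and 8 dispense with it and allow more general costs.

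By (iii), a fixed linear combination of $n\le k+1$ regularized potentials approximates $\psi^*$ to order $\varepsilon^{2n}$. For instance, if $k\ge1$, then for every target measure
$$\tfrac13\big(4\psi^\varepsilon-\psi^{2\varepsilon}\big)=\psi^*+O(\varepsilon^4).$$
Part (iii) covers the Gaussian density, the density $(1-|x|)_+$ and histograms without empty interior bins. Densities of these kinds appear in the experiments of [5] but fall outside the hypotheses of (1.2). Under those hypotheses, we also show that $v^{(1)}=\frac13\mathbf 1$ exactly when $\mathcal K^0$ is twice differentiable at $\psi^*$.

The proof of (1.2) bounds the smallest eigenvalue of the Hessian along the curve $\varepsilon\mapsto\psi^\varepsilon$. We instead rewrite the two-dimensional interpretation of [5] as an average of translates of $\mathcal K^0$ in the direction $\mathbf 1$. Part (i) then follows from the lattice method of Topkis [16]. Léger and Sylvestre [12] developed this method in optimal transport to compare potentials when the marginals vary, and here we vary the penalty. For (ii), we show that the Monge–Ampère measure of $-\mathcal K^0$ has no singular part.

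For (iii), the implicit function theorem cannot be applied directly at $\varepsilon=0$, because $\nabla\mathcal K^0$ may have kinks at $\psi^*$. We work with $(\psi^\varepsilon-\psi^*)/\varepsilon^2$; a similar rescaling is used for an entropic problem in [6]. A strong maximum principle places its limit in the open cube $(0,1)^N$, and there the rescaled equation has finitely many smooth branches.

### 1.3. Outline

Section 2 collects the basic properties of the functionals. Sections 3, 4 and 5 prove the three parts of Theorem 1 in turn. Section 6 gives explicit estimates on the line for the corrected potential and for the cells. One computation is postponed to the appendix.

## 2. Semi-discrete partial transport and its regularization

In Sections 2 to 4, the costs only need to satisfy the following condition. We set $c_0=0$ and $\psi_0=0$. The index $0$ represents the fictitious point of [4], which receives the unused mass.

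**Assumption 1.** *The functions $c_1,\dots,c_N:\mathbb R^d\to[0,\infty)$ are continuous. For $0\le i<j\le N$, the image of $\rho$ under $c_i-c_j$ is absolutely continuous on $\mathbb R$.*

For the quadratic cost this holds for every absolutely continuous $\rho$, since $c_i-c_j$ is then a non-constant polynomial.

### 2.1. The regularized functional as an average

The Laguerre cells and the masses of the restricted Laguerre cells are
$$\mathrm{Lag}_i(\psi)=\{x:\psi_i-c_i(x)=u_\psi(x)\},\qquad G_i(\psi)=\rho\big(\mathrm{Lag}_i(\psi)\cap\{u_\psi>0\}\big).$$
Let $W$ be the square of a uniform random variable on $[-1,1]$. It has density $1/(2\sqrt w)$ on $(0,1)$, mean $1/3$ and variance $4/45$. Direct integration gives $f^*(s)=\mathbb E(s-W)_+$. Hence, for all $\varepsilon\ge0$,
$$g_\varepsilon(s)=\mathbb E(s-\varepsilon^2W)_+,\qquad g_\varepsilon'(s)=\mathbb P(\varepsilon^2W<s), \tag{2.1}$$
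where $g_0'$ is the left derivative. Adding a multiple of $\mathbf 1$ to $\psi$ does not change the Laguerre cells. The regularized masses can therefore be written in two ways:
$$G_i^\varepsilon(\psi):=\int_{\mathrm{Lag}_i(\psi)}g_\varepsilon'(u_\psi)\,d\rho=\mathbb E\,G_i(\psi-\varepsilon^2W\mathbf 1). \tag{2.2}$$

### 2.2. Existence and uniqueness

The next two statements are standard; see [15] for general uniqueness results. We include proofs because our hypotheses are weaker than those of [5].

**Lemma 2.** *Let $\nu$ be a probability measure with connected support in a Euclidean space. Let $(e_i)$ be a finite family of continuous functions such that all level sets of $e_i-e_j$, $i\ne j$, are $\nu$-negligible. If two vectors $\psi,\phi$ give the same positive masses to the Laguerre cells of the costs $e_i$, then $\psi-\phi$ is constant.*

*Proof.* Otherwise, the set $A$ of indices maximizing $\psi_i-\phi_i$ is a proper subset. Put
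$$h_\psi=\max_{i\in A}(\psi_i-e_i)-\max_{i\notin A}(\psi_i-e_i).$$
Then $h_\psi\ge h_\phi+\eta$ for some $\eta>0$. By hypothesis, $\nu(h_\psi>0)=\nu(h_\phi>0)$, and $h_\phi$ takes both signs on $\operatorname{spt}\nu$. By connectedness, the open set $\{-\eta<h_\phi<0\}$ meets $\operatorname{spt}\nu$, so it has positive measure. Thus $\nu(h_\psi>0)>\nu(h_\phi>0)$, a contradiction. ∎

**Proposition 3.** *Under Assumption 1, for every $\varepsilon\ge0$ the functional $\mathcal K^\varepsilon$ is concave and $\mathcal C^1$, with gradient $\alpha-G^\varepsilon$. Its set of maximizers*
$$S^\varepsilon=\{\psi:G^\varepsilon(\psi)=\alpha\}$$
*is a non-empty subset of $(0,\infty)^N$. It is a singleton if $\operatorname{spt}\rho$ is connected.*

*Proof.* The function $\psi\mapsto(u_\psi(x))_+=\max_{0\le i\le N}(\psi_i-c_i(x))$ is convex and 1-Lipschitz. For a given $\psi$, it is bounded in $x$, and the maximizing index is unique for $\rho$-almost every $x$. Dominated convergence gives the first assertion for $\varepsilon=0$. The case $\varepsilon>0$ follows from (2.1) and (2.2).

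Choose a ball $B$ with $\rho(B)>\|\alpha\|_1$. Let $M=\max_i(\psi_i)_+$ and $C=\varepsilon^2+\max_i\sup_Bc_i$. On $B$ we have $g_\varepsilon(u_\psi)\ge M-C$, so
$$\mathcal K^\varepsilon(\psi)\le C-(\rho(B)-\|\alpha\|_1)M-\sum_i\alpha_i(\psi_i)_-.$$
The right-hand side tends to $-\infty$ as $\|\psi\|\to\infty$, so a maximizer exists. Its components are positive, because $G_i^\varepsilon(\psi)=0$ when $\psi_i\le0$.

For uniqueness, apply Lemma 2 to the product of $\rho$ with the uniform probability on $[-1,1]$, with $e_0=0$ and $e_i(x,s)=c_i(x)+\varepsilon^2s^2$. Every maximizer gives the cells the masses $1-\|\alpha\|_1,\alpha_1,\dots,\alpha_N$, and its component of index $0$ is zero. ∎

## 3. A comparison principle for the regularized problem

Inequalities between vectors, and the operations $\vee=\max$ and $\wedge=\min$, are understood componentwise.

**Theorem 4.** *Suppose that Assumption 1 holds and let $0\le\delta\le\varepsilon$. For every $\phi\in S^\delta$ there is $\psi\in S^\varepsilon$, and for every $\psi\in S^\varepsilon$ there is $\phi\in S^\delta$, such that*
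$$\phi\le\psi\le\phi+(\varepsilon^2-\delta^2)\mathbf 1. \tag{3.1}$$

Taking $\delta=0$ gives Theorem 1(i). When the maximizers are unique, the theorem says that each $\psi_i^\varepsilon$ is a non-decreasing, 1-Lipschitz function of $\varepsilon^2$. Before proving it, we show that (1.3) is optimal.

**Example 5.** Take the quadratic cost, any density with compact connected support, and any $\varepsilon>0$. Fix a probability vector $\beta$ with positive entries and let $\alpha=m\beta$ with $0<m<1$. We claim that
$$\psi^\varepsilon-\psi^*\longrightarrow\varepsilon^2\mathbf 1\qquad\text{as }m\to1.$$

Since $m<1$, formula (2.2) forces $\psi_i^\varepsilon\le\varepsilon^2+\max_{\operatorname{spt}\rho}c_i$, so both potentials stay bounded. Let $(\bar\psi,\bar\phi)$ be a limit point of $(\psi^\varepsilon,\psi^*)$. Then $G^\varepsilon(\bar\psi)=G(\bar\phi)=\beta$. As $\beta$ has total mass one, the unrestricted Laguerre cells of both vectors have masses $\beta_i$, and $u_{\bar\psi}\ge\varepsilon^2$ on $\operatorname{spt}\rho$. By Lemma 2, $\bar\psi-\bar\phi=s\mathbf 1$ for some $s$. For every $m<1$ we have $\min_{\operatorname{spt}\rho}u_{\psi^*}\le0$, so the same is true of $u_{\bar\phi}$. Hence $s\ge\varepsilon^2$, and (1.3) proves the claim. In particular,
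$$\sup_{\alpha\in\Delta}\|\psi^\varepsilon-\psi^*\|_2=\sqrt N\,\varepsilon^2.$$

For the lower bound in (1.3), suppose that all the $y_i$ lie in $\operatorname{spt}\rho$. We have $m\ge\int g_\varepsilon'(\psi_i^\varepsilon-c_i)\,d\rho$. This integral is non-decreasing in $\psi_i^\varepsilon$ and positive for each positive value of $\psi_i^\varepsilon$. Thus $\psi^\varepsilon\to0$ as $m\to0$, and so $\psi^\varepsilon-\psi^*\to0$.

### 3.1. Proof of the theorem

Write $K_g$ for the functional (1.1) with $g$ in place of $g_\varepsilon$.

**Lemma 6.** *Let $g,h:\mathbb R\to[0,\infty)$ be non-decreasing functions such that $h-g$ is non-decreasing. Then, for all $\psi,\phi\in\mathbb R^N$,*
$$K_g(\psi\vee\phi)+K_h(\psi\wedge\phi)\ge K_g(\psi)+K_h(\phi). \tag{3.2}$$
*In particular, if $\psi$ maximizes $K_g$ and $\phi$ maximizes $K_h$, then $\psi\vee\phi$ maximizes $K_g$ and $\psi\wedge\phi$ maximizes $K_h$.*

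*Proof.* The linear terms on the two sides agree. Fix $x$ and let $a=u_\psi(x)$, $b=u_\phi(x)$. Then $u_{\psi\vee\phi}(x)=a\vee b$ and $u_{\psi\wedge\phi}(x)\le a\wedge b$. It is thus enough to check that
$$g(a\vee b)+h(a\wedge b)\le g(a)+h(b).$$
This is an equality if $a\ge b$. If $a<b$, it reads $(h-g)(a)\le(h-g)(b)$. ∎

*Proof of Theorem 4.* Let $\tau=\varepsilon^2-\delta^2$. Since $\delta^2W\le\varepsilon^2W\le\delta^2W+\tau$, formula (2.1) gives
$$g_\delta'(s-\tau)\le g_\varepsilon'(s)\le g_\delta'(s).$$
Lemma 6 therefore applies to $(g,h)=(g_\varepsilon,g_\delta)$ and to $(g,h)=(g_\delta(\cdot-\tau),g_\varepsilon)$. In the second case, the set of maximizers of $K_g$ is $S^\delta+\tau\mathbf 1$. For all $\psi\in S^\varepsilon$ and $\phi\in S^\delta$, we obtain
$$\psi\vee\phi,\ \ \psi\wedge(\phi+\tau\mathbf 1)\in S^\varepsilon\qquad\text{and}\qquad\phi\wedge\psi,\ \ \phi\vee(\psi-\tau\mathbf 1)\in S^\delta.$$
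Hence $(\psi\vee\phi)\wedge(\phi+\tau\mathbf 1)$ is an element of $S^\varepsilon$ between $\phi$ and $\phi+\tau\mathbf 1$. Likewise, $(\phi\wedge\psi)\vee(\psi-\tau\mathbf 1)$ is an element of $S^\delta$ between $\psi-\tau\mathbf 1$ and $\psi$. ∎

The same inequality gives a barrier principle, which we use in Section 6.

**Lemma 7.** *Suppose that $S^\varepsilon=\{\psi^\varepsilon\}$. If $G^\varepsilon(\phi)\ge\alpha$, then $\psi^\varepsilon\le\phi$. If $G^\varepsilon(\phi)\le\alpha$, then $\psi^\varepsilon\ge\phi$.*

*Proof.* In the first case $\nabla\mathcal K^\varepsilon(\phi)\le0$, so concavity gives $\mathcal K^\varepsilon(\psi^\varepsilon\vee\phi)\le\mathcal K^\varepsilon(\phi)$. By (3.2) with $g=h=g_\varepsilon$, the vector $\psi^\varepsilon\wedge\phi$ is a maximizer, so it equals $\psi^\varepsilon$. For the second case, exchange $\vee$ and $\wedge$. ∎

## 4. The leading term for almost every target

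**Theorem 8.** *Suppose that Assumption 1 holds. For almost every $\alpha\in\Delta$, the set $S^0$ is a singleton $\{\psi^*\}$, and as $\varepsilon\to0$,*
$$\sup_{\psi\in S^\varepsilon}\Big\|\psi-\psi^*-\frac{\varepsilon^2}3\mathbf 1\Big\|_\infty=o(\varepsilon^2).$$

### 4.1. Proof of the theorem

We use two classical results.

- *Alexandrov's theorem* [14, Chapter 13]. The gradient of a convex $\mathcal C^1$ function on $\mathbb R^N$ is differentiable almost everywhere, with a symmetric positive semi-definite derivative.
- *The area formula* [9, 3.1.8 and 3.2.3]. Let $T:\mathbb R^N\to\mathbb R^N$ be continuous and let $E$ be a Borel set. If $T$ is Lipschitz, or differentiable at every point of $E$, then $T(E)$ is Lebesgue measurable and $\int_E|\det DT|=\int\#(E\cap T^{-1}(a))\,da$.

Alexandrov's theorem concerns almost every potential, whereas we need almost every mass vector. Since $\rho$ is merely integrable, $G$ need not be Lipschitz, and passing from one to the other requires an argument. Let $\mathcal R$ be the Borel set of points at which $G$ is differentiable with an invertible derivative.

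**Lemma 9.** *If $\psi\in\mathcal R$, then $G^{-1}(G(\psi))=\{\psi\}$. Moreover, $G(\mathcal R)$ contains almost every point of $\Delta$.*

*Proof.* The fibres of $G$ are convex, because $G$ is the gradient of a convex function. A point of $\mathcal R$ is isolated in its fibre, which proves the first assertion. In particular $G$ is injective on $\mathcal R$, and the two results above give
$$|G(\mathcal R)|=\int_{\mathcal R}\det DG=\int_{\mathbb R^N}\det DG. \tag{4.1}$$

For $0\le i<j\le N$, let $p_{ij}$ be a finite Borel density of the image of $\rho$ under $c_i-c_j$. Let $\rho_n$ be the restriction of $\rho$ to
$$\{x:\ p_{ij}(c_i(x)-c_j(x))\le n\ \text{ for all }i<j\}.$$
Its mass $m_n$ tends to $1$, and its image under each $c_i-c_j$ has density at most $n$. Define $G^{(n)}$ like $G$, with $\rho_n$ in place of $\rho$.

Suppose that the index maximizing $\psi_i-c_i(x)$ over $0\le i\le N$ changes when $\psi$ is replaced by $\phi$. Then, for some $i<j$, the number $c_i(x)-c_j(x)$ lies between $\psi_i-\psi_j$ and $\phi_i-\phi_j$. It follows that $G^{(n)}$ is Lipschitz. By Proposition 3 applied to $\rho_n/m_n$, the range of $G^{(n)}$ contains $m_n\Delta$.

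Both $G^{(n)}$ and $G-G^{(n)}$ are gradients of convex functions, since $0\le\rho_n\le\rho$. Hence $0\le DG^{(n)}\le DG$ almost everywhere, in the order of symmetric matrices. The area formula and (4.1) give
$$m_n^N|\Delta|\le\int\det DG^{(n)}\le\int\det DG=|G(\mathcal R)|.$$
Since $G(\mathcal R)\subseteq\overline\Delta$, letting $n\to\infty$ concludes the proof. ∎

*Proof of Theorem 8.* By Lemma 9, we may assume that $\alpha=G(\psi^*)$ with $\psi^*\in\mathcal R$, and then $S^0=\{\psi^*\}$. By Theorem 4, every element of $S^\varepsilon$ has the form $\psi^*+\varepsilon^2v$ with $v\in[0,1]^N$. By (2.2),
$$0=\mathbb E\,G\big(\psi^*+\varepsilon^2(v-W\mathbf 1)\big)-G(\psi^*)=\varepsilon^2DG(\psi^*)\big(v-\tfrac13\mathbf 1\big)+o(\varepsilon^2).$$
The remainder is uniform in $v$, and $DG(\psi^*)$ is invertible. ∎

## 5. The unidimensional case

From now on $d=1$, the cost is quadratic, and $y_1<\dots<y_N$. Let $k\ge0$ be an integer.

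**Assumption 2.** *The density vanishes outside an open interval $I$, which may be unbounded. Every $x\in\mathbb R$ has a neighborhood on which there are two $\mathcal C^k$ functions $\rho_x^-$ and $\rho_x^+$ that agree with $\rho$ to the left and to the right of $x$, respectively. If $x\in I$, then $\rho_x^\pm(x)>0$.*

We call $\rho$ *piecewise analytic* if the functions $\rho_x^\pm$ can be chosen real-analytic. We will see that $G$ has one-sided directional derivatives at $\psi^*$, which we denote
$$\Gamma(\xi)=\lim_{t\to0^+}\frac{G(\psi^*+t\xi)-\alpha}{t}.$$

**Theorem 10.** *Under Assumption 2, the expansion (1.4) holds for every $\alpha\in\Delta$. The vector $v^{(1)}$ belongs to $(0,1)^N$ and is the unique solution of*
$$\mathbb E\,\Gamma(v-W\mathbf 1)=0. \tag{5.1}$$
*If $\rho$ is piecewise analytic, then for small $t\ge0$ the map $t\mapsto\psi^{\sqrt t}$ coincides with a function that is analytic near $0$.*

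**Remark 11.** Let $1\le n\le k+1$. For $1\le j\le n$, set $\omega_j=\prod_{l\ne j}l^2/(l^2-j^2)$, where $l$ ranges over $\{1,\dots,n\}$. By Lagrange interpolation, $\sum_j\omega_jP(j^2\varepsilon^2)=P(0)$ for every polynomial $P$ of degree less than $n$. Thus (1.4) gives
$$\sum_{j=1}^n\omega_j\psi^{j\varepsilon}=\psi^*+O(\varepsilon^{2n}).$$
This is Richardson extrapolation; see [7] for its use in entropic transport. Unlike in (1.3), the implied constant here depends on the data.

### 5.1. Notations

The description of the cells below, and the three types of junctions, come from [5, Appendix B]. Let $F$ be the distribution function of $\rho$, and let $r_i=\sqrt{\psi_i^*}$. For $1\le i<N$, set
$$\zeta_i(\psi)=\frac{\psi_i-\psi_{i+1}}{2(y_{i+1}-y_i)},\qquad z_i(\psi)=\frac{y_i+y_{i+1}}2+\zeta_i(\psi),$$
and let $z_0=-\infty$, $z_N=+\infty$. All the restricted cells of $\psi^*$ have positive length. Hence, near $\psi^*$, the Laguerre cell of index $i$ has endpoints $z_{i-1}$ and $z_i$, and
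$$G_i=F(b_i)-F(a_i),\qquad a_i=\max\{z_{i-1},\,y_i-\sqrt{\psi_i}\},\qquad b_i=\min\{z_i,\,y_i+\sqrt{\psi_i}\}.$$
A star indicates evaluation at $\psi^*$.

For $1\le i<N$ we have $y_i-r_i<z_i^*<y_{i+1}+r_{i+1}$ and
$$u_{\psi^*}(z_i^*)=r_i^2-(z_i^*-y_i)^2=r_{i+1}^2-(z_i^*-y_{i+1})^2.$$
According to whether this number is positive, zero or negative, we say that junction $i$ is

- a *contact*, in which case $y_{i+1}-r_{i+1}<z_i^*<y_i+r_i$;
- a *tangency*, in which case $y_{i+1}-r_{i+1}=z_i^*=y_i+r_i$;
- a *gap*, in which case $y_i+r_i<z_i^*<y_{i+1}-r_{i+1}$.

Since every cell has positive mass and the total mass is less than one, the following property holds.

> **(P)** All endpoints other than $a_1^*$ and $b_N^*$ lie in $I$. If no junction is a gap, then $a_1^*\in I$ or $b_N^*\in I$.

Let $\dot a_i(\xi)$ and $\dot b_i(\xi)$ be the one-sided derivatives of the endpoints at $\psi^*$ in the direction $\xi$. We have $\dot a_1=-\xi_1/(2r_1)$ and $\dot b_N=\xi_N/(2r_N)$. At junction $i$, one of two formulas applies:
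$$\text{(joined)}\quad\dot b_i=\dot a_{i+1}=\zeta_i(\xi),\qquad\qquad\text{(split)}\quad\dot b_i=\frac{\xi_i}{2r_i},\quad\dot a_{i+1}=-\frac{\xi_{i+1}}{2r_{i+1}}.$$
A contact is always joined and a gap is always split. At a tangency we have $y_{i+1}-y_i=r_i+r_{i+1}$, so that
$$\theta_i(\xi):=\frac{r_{i+1}\xi_i+r_i\xi_{i+1}}{r_i+r_{i+1}}=\xi_i-2r_i\zeta_i(\xi)=\xi_{i+1}+2r_{i+1}\zeta_i(\xi). \tag{5.2}$$
A tangency is therefore joined when $\theta_i(\xi)\ge0$ and split when $\theta_i(\xi)\le0$. Writing $F'(x;h)=\rho_x^+(x)h_+-\rho_x^-(x)h_-$, we get
$$\Gamma_i(\xi)=F'(b_i^*;\dot b_i(\xi))-F'(a_i^*;\dot a_i(\xi)). \tag{5.3}$$

Finally, for $t>0$ we define
$$v(t)=\frac{\psi^{\sqrt t}-\psi^*}{t},\qquad\Phi(t,v)=\frac{\mathbb E\,G(\psi^*+t(v-W\mathbf 1))-\alpha}{t},$$
and we set $\Phi(0,v)=\mathbb E\,\Gamma(v-W\mathbf 1)$. By (2.2), $\Phi(t,v(t))=0$. By Theorem 4, the curve $v(t)$ is continuous and stays in $[0,1]^N$.

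### 5.2. Proof of the theorem

The first lemma builds on the non-singularity of the directional derivatives, proved in [5, Appendix B] for continuous densities.

**Lemma 12.** *There is $\lambda>0$ such that, for all $v,v'\in\mathbb R^N$,*
$$\langle\Phi(0,v)-\Phi(0,v'),v-v'\rangle\ge\lambda\|v-v'\|_2^2. \tag{5.4}$$
*Equation (5.1) has a unique solution $\bar v$, and $v(t)\to\bar v$ as $t\to0$.*

*Proof.* The map $\Gamma$ is continuous. It is linear on each of the finitely many open cones cut out by the hyperplanes $\{\xi_i=0\}$, $\{\zeta_i=0\}$ and, for tangencies, $\{\theta_i=0\}$. By (5.3), its matrix $H$ on such a cone satisfies
$$\langle Hh,h\rangle=p_0h_1^2+p_Nh_N^2+\sum_{i\text{ joined}}p_i(h_i-h_{i+1})^2+\sum_{i\text{ split}}\big(p_ih_i^2+p_i'h_{i+1}^2\big).$$
Each coefficient is a positive multiple of a one-sided limit of $\rho$ at the corresponding endpoint. All are non-negative, and those in the two sums are positive by (P).

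Suppose that the form vanishes at $h$. Then $h$ is constant on each maximal block of indices connected by joined junctions. If some junction is split, every block is adjacent to a split junction, so $h=0$. If none is split, there is no gap, so $p_0+p_N>0$ by (P), and again $h=0$. Hence there is $\lambda>0$ such that $\langle Hh,h\rangle\ge\lambda\|h\|_2^2$ on all the cones.

Integration along a segment gives $\langle\Gamma(\xi)-\Gamma(\xi'),\xi-\xi'\rangle\ge\lambda\|\xi-\xi'\|_2^2$ when $\xi$ lies on none of the hyperplanes. By continuity this holds for all $\xi,\xi'$. Taking $\xi=v-W\mathbf 1$, $\xi'=v'-W\mathbf 1$ and averaging gives (5.4). In particular, $\Phi(0,\cdot)$ has at most one zero.

The density is locally bounded, so $G$ is Lipschitz near $\psi^*$. Its difference quotients therefore converge to $\Gamma$ uniformly on bounded sets, and $\Phi(t,\cdot)\to\Phi(0,\cdot)$ in the same sense. Every limit point of the bounded curve $v(t)$ is thus a zero of $\Phi(0,\cdot)$, which concludes the proof. ∎

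The law of $W$ is smooth only on $(0,1)$. The following strong maximum principle keeps $\bar v$ away from the endpoints.

**Lemma 13.** *The vector $\bar v$ belongs to $(0,1)^N$.*

*Proof.* We know that $\bar v\in[0,1]^N$. Suppose that $\bar v_i=1$, and let $\xi=\bar v-w\mathbf 1$ with $0<w<1$. Then $\xi_i>0$. Also $\zeta_i(\xi)\ge0$ if $i<N$, and $\zeta_{i-1}(\xi)\le0$ if $i>1$. Hence $\dot b_i(\xi)\ge0\ge\dot a_i(\xi)$. The terms $F'(b_i^*;\dot b_i)$ and $-F'(a_i^*;\dot a_i)$ are thus non-negative, and by (5.1) both vanish for almost every $w$.

If $b_i^*\in I$, this gives $\dot b_i(\xi)=0\ne\xi_i/(2r_i)$. Therefore $i<N$, junction $i$ is not a gap, and $\bar v_{i+1}=1$. In the same way, if $a_i^*\in I$, then $i>1$, junction $i-1$ is not a gap, and $\bar v_{i-1}=1$.

By the first part of (P), this argument propagates to every index. It shows that there is no gap and that neither $a_1^*$ nor $b_N^*$ lies in $I$. This contradicts the second part of (P). The case $\bar v_i=0$ is identical, with all signs reversed. ∎

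For a sign pattern $\sigma\in\{+,-\}^{N-1}$, let
$$C_\sigma=\{v:\sigma_i\zeta_i(v)\ge0\text{ for all }i<N\}.$$
These closed cones cover $\mathbb R^N$. Each is the closure of its interior, because the forms $\zeta_i$ are linearly independent. The next lemma is proved in Appendix A.

**Lemma 14.** *There are a neighborhood $V$ of $(0,\bar v)$ in $\mathbb R\times\mathbb R^N$ and $\mathcal C^k$ maps $\Phi^\sigma:V\to\mathbb R^N$ such that*
$$\Phi(t,v)=\Phi^\sigma(t,v)\qquad\text{whenever }(t,v)\in V,\ t\ge0,\ v\in C_\sigma.$$
*These maps are analytic if $\rho$ is piecewise analytic.*

*Proof of Theorem 10.* Lemmas 12 and 13 prove the assertions about $v^{(1)}=\bar v$ and settle the case $k=0$. Suppose that $k\ge1$, and let $\Sigma$ be the set of sign patterns with $\bar v\in C_\sigma$.

Fix $\sigma\in\Sigma$. Then $\Phi^\sigma(0,\bar v)=0$. By (5.4),
$$\langle D_v\Phi^\sigma(0,v)h,h\rangle\ge\lambda\|h\|_2^2$$
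at the interior points $v$ of $C_\sigma$ near $\bar v$. By continuity this also holds at $\bar v$. The implicit function theorem shows that, near $(0,\bar v)$, the zero set of $\Phi^\sigma$ is the graph of a $\mathcal C^k$ curve $t\mapsto v^\sigma(t)$.

The cones with $\sigma\notin\Sigma$ are at positive distance from $\bar v$, and $v(t)\to\bar v$. Hence there is $t_0>0$ such that, for each $t\in(0,t_0)$, we have $v(t)=v^\sigma(t)$ for some $\sigma\in\Sigma$, which may depend on $t$.

Group the curves $v^\sigma$ into classes according to their Taylor polynomial of order $k$ at $0$. After reducing $t_0$, curves from different classes do not meet on $(0,t_0)$. For each class, the set of $t\in(0,t_0)$ at which $v(t)$ agrees with a curve of that class is relatively closed, by continuity. These finitely many sets are disjoint and cover the interval, so one of them is the whole interval. If $P$ is the Taylor polynomial of that class, then $v(t)=P(t)+o(t^k)$. Since $\psi^\varepsilon=\psi^*+\varepsilon^2v(\varepsilon^2)$, this is (1.4).

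In the piecewise analytic case the curves $v^\sigma$ are analytic. Two of them either coincide near $0$ or do not meet for small $t>0$. The same argument shows that $v(t)$ coincides with a single one of them for small $t>0$. ∎

### 5.3. The singular configurations

Define
$$Z=\{z_1^*,\dots,z_{N-1}^*\}\cup\partial I,\qquad\kappa=\min_{x\in Z}|u_{\psi^*}(x)|, \tag{5.5}$$
with $\kappa=+\infty$ if $Z$ is empty. Since the first and last cells have positive mass, $\kappa=0$ if and only if some junction is a tangency, or $a_1^*=\inf I$, or $b_N^*=\sup I$.

**Proposition 15.** *Suppose that $I$ is bounded and that $\rho$ is continuous and positive on $\overline I$. The following are equivalent: (a) $\kappa>0$; (b) $\mathcal K^0$ is twice differentiable at $\psi^*$; (c) $v^{(1)}=\frac13\mathbf 1$.*

*Proof.* Under (a), the functions $a_i,b_i$ are smooth near $\psi^*$, and $F$ is $\mathcal C^1$ near their values. This gives (b). Under (b), the map $\Gamma$ is linear, so $\frac13\mathbf 1$ solves (5.1). This gives (c).

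Assume (c). The map $\Gamma$ is positively homogeneous and $\frac13-W$ has mean zero, so
$$0=\Phi(0,\tfrac13\mathbf 1)=\mathbb E(\tfrac13-W)_+\,\big(\Gamma(\mathbf 1)+\Gamma(-\mathbf 1)\big).$$
By (5.3), an endpoint $x$ of cell $i$ contributes $-\rho(x)/(2r_i)<0$ to $\Gamma_i(\mathbf 1)+\Gamma_i(-\mathbf 1)$ if it is a tangency point or lies in $\partial I$. Any other endpoint contributes zero. Hence no endpoint is of the first kind, which is (a). ∎

The next example shows that the constant $\sqrt N$ remains asymptotically optimal when the total mass is fixed and $\varepsilon$ tends to zero first.

**Example 16.** Let $\rho$ be uniform on $[0,1]$ and let $N\ge2$. Set $r=1/(4N)$, $y_i=\frac14+(2i-1)r$ and $\alpha_i=2r$. The total mass is $\frac12$, the potential is $\psi^*=r^2\mathbf 1$, and every junction is a tangency. By (5.2) and (5.3), equation (5.1) reads
$$2\big(v_i-\tfrac13\big)=f^*(\theta_{i-1})+f^*(\theta_i),\qquad\theta_i=\frac{v_i+v_{i+1}}2,$$
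where the terms $f^*(\theta_0)$ and $f^*(\theta_N)$ are omitted. For $N=2$, both components equal the solution in $(0,1)$ of $3v-1=v^{3/2}$, which is approximately $0.426$.

For general $N$, sum the equations and use $f^*(\theta)=\theta-\frac13+\mathbb E(W-\theta)_+$. This gives
$$\sum_{i<N}\mathbb E(W-\theta_i)_+=\frac{v_1+v_N}2-\frac13\le\frac23.$$
The density of $W$ is at least $\frac12$, so $\mathbb E(W-\theta)_+\ge(1-\theta)^2/4$ for $\theta\in[0,1]$. It follows that $\|\mathbf 1-v\|_2^2\le4\sum_{i<N}(1-\theta_i)^2\le32/3$. Hence
$$\sqrt N-4\le\lim_{\varepsilon\to0}\frac{\|\psi^\varepsilon-\psi^*\|_2}{\varepsilon^2}\le\sqrt N.$$

## 6. Explicit estimates of the regularization error

We keep the notations of Section 5.1 for the cells. We assume that $\rho$ is positive on an open interval $I$ and vanishes outside it, and we set $r=\min_ir_i$.

### 6.1. The corrected potential

When $\kappa>0$, fourth order is reached from a single regularized problem, by subtracting $\varepsilon^2/3$.

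**Proposition 17.** *Suppose that $\log\rho$ is $L$-Lipschitz on $I$. If $0<\varepsilon^2\le\min\{\kappa,r^2/2\}$, then*
$$\Big\|\psi^\varepsilon-\frac{\varepsilon^2}3\mathbf 1-\psi^*\Big\|_\infty\le\frac18\Big(\frac1{r^2}+\frac Lr\Big)\varepsilon^4.$$

*Proof.* We compare the masses of the cells with exponential functions, in the spirit of Pratt's comparison of risk premiums [13]. Let $\Lambda=r^{-2}+L/r$. Fix $i$, and set $J=I\cap(z_{i-1}^*,z_i^*)$ and $R(s)=\sqrt{r_i^2+s}$. For $|s|\le\varepsilon^2$,
$$\gamma(s):=G_i(\psi^*+s\mathbf 1)-\alpha_i=\rho\big(J\cap[y_i-R(s),y_i+R(s)]\big)-\alpha_i.$$
If $y_i\pm R(s)$ is an endpoint $x$ of $J$, then $x\in Z$ and $s=-u_{\psi^*}(x)$. This is impossible for $|s|<\varepsilon^2\le\kappa$. On this range, $\gamma'(s)$ is therefore the sum of the terms $\rho(y_i\pm R(s))/(2R(s))$ over a fixed, possibly empty, set of signs.

Since $R^2\ge r^2/2$, we have $L/(2R)+1/(2R^2)\le\Lambda$, so the logarithm of each term is $\Lambda$-Lipschitz. Hence $e^{-\Lambda|s|}\gamma'(0)\le\gamma'(s)\le e^{\Lambda|s|}\gamma'(0)$. Integrating from $0$, we find
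$$\gamma'(0)\frac{1-e^{-\Lambda s}}\Lambda\le\gamma(s)\le\gamma'(0)\frac{e^{\Lambda s}-1}\Lambda\qquad\text{for }|s|\le\varepsilon^2. \tag{6.1}$$

Let $s_\pm=\varepsilon^2/3\pm\Lambda\varepsilon^4/8$. Since $W\in[0,1]$, Hoeffding's lemma [11] gives $\mathbb E\,e^{a(W-1/3)}\le e^{a^2/8}$ for all real $a$. Thus
$$\mathbb E\,e^{-\Lambda(s_+-\varepsilon^2W)}\le1,\qquad\mathbb E\,e^{\Lambda(s_--\varepsilon^2W)}\le1.$$
If $s_+\le\varepsilon^2$, then (6.1) and (2.2) give $G^\varepsilon(\psi^*+s_+\mathbf 1)\ge\alpha$, and Lemma 7 yields $\psi^\varepsilon\le\psi^*+s_+\mathbf 1$. If $s_+>\varepsilon^2$, this bound follows from (1.3). In the same way, $\psi^\varepsilon\ge\psi^*+s_-\mathbf 1$ follows from (6.1) and Lemma 7 if $s_-\ge0$, and from (1.3) otherwise. ∎

### 6.2. The cells and their barycenters

The registration algorithm of [5] uses the barycenters of the cells. In the regularized problem, the mass sent to $y_i$ is the measure
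$$\nu_i^\varepsilon=g_\varepsilon'(u_{\psi^\varepsilon})\,\rho|_{\mathrm{Lag}_i(\psi^\varepsilon)},$$
whose total mass is $\alpha_i$. We write $\mathcal W_\infty$ for the $\infty$-Wasserstein distance.

**Proposition 18.** *Suppose that $0<\rho_{\min}\le\rho\le\rho_{\max}$ on $I$. For every $\varepsilon>0$ and every $i$,*
$$\mathcal W_\infty\Big(\frac{\nu_i^\varepsilon}{\alpha_i},\frac{\nu_i^0}{\alpha_i}\Big)\le\frac{\rho_{\max}}{\rho_{\min}}\min\Big\{\varepsilon,\frac{\varepsilon^2}{2r}\Big\}.$$
*In particular, each barycenter moves by at most $(\rho_{\max}/\rho_{\min})\,\varepsilon$, whatever the target measure.*

*Proof.* Let $\eta=\min\{\varepsilon,\varepsilon^2/(2r)\}$. By (1.3), $\sqrt{\psi_j^\varepsilon}\le r_j+\eta$ for all $j$. Let $\{p,\dots,q\}$ be the maximal block of consecutive indices that contains $i$ and has no gap. Set $a=y_p-r_p$, $b=y_q+r_q$ and $\nu^\varepsilon=\sum_{j=p}^q\nu_j^\varepsilon$. Then $\nu^0=\rho|_{[a,b]}$ and $\nu^\varepsilon\le\rho$, and these two measures have the same mass $M$.

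The non-zero measure $\nu_p^\varepsilon$ is concentrated to the right of $y_p-\sqrt{\psi_p^\varepsilon}\ge a-\eta$, and the following cells lie further to the right. With the symmetric argument for $q$, we see that $\nu^\varepsilon$ is concentrated on $[a-\eta,b+\eta]$.

Let $X^\varepsilon:(0,M)\to I$ be the quantile function of $\nu^\varepsilon$. Since $\nu^\varepsilon\le\rho$,
$$F(a-\eta)+m\le F(X^\varepsilon(m))\le F(b+\eta)-(M-m),$$
whereas $F(X^0(m))=F(a)+m=F(b)-(M-m)$. Therefore
$$\rho_{\min}|X^\varepsilon(m)-X^0(m)|\le|F(X^\varepsilon(m))-F(X^0(m))|\le\rho_{\max}\,\eta.$$
As the cells are ordered, $X^\varepsilon$ and $X^0$ send the Lebesgue measure on one and the same interval of length $\alpha_i$ to $\nu_i^\varepsilon$ and $\nu_i^0$. This provides the required coupling. ∎

**Example 19.** The orders in both propositions are attained. Let $\rho$ be uniform on $[0,1]$, and take $N=1$, $y_1=\frac12$ and $\alpha_1=2r$, with $\varepsilon\le r\le\frac14$. The optimality condition is $\mathbb E\sqrt{\psi^\varepsilon-\varepsilon^2W}=r$. For fixed $r$, a Taylor expansion and $\operatorname{Var}W=4/45$ give
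$$\psi^\varepsilon=r^2+\frac{\varepsilon^2}3+\frac{\varepsilon^4}{45r^2}+O(\varepsilon^6).$$
The distance in Proposition 18 is at least $\sqrt{\psi^\varepsilon}-r$, which is equivalent to $\varepsilon^2/(6r)$. If instead $r=\varepsilon$, then $\psi^\varepsilon=\ell\varepsilon^2$, where $\ell>1$ solves $\mathbb E\sqrt{\ell-W}=1$. The distance is then at least $(\sqrt\ell-1)\varepsilon$.

## Appendix A. Proof of Lemma 14

For small $t>0$ and $v$ near $\bar v$, we have $\Phi_i=B_i-A_i$, where
$$B_i(t,v)=\int_0^1\frac{F\big(b_i(\psi^*+t(v-s^2\mathbf 1))\big)-F(b_i^*)}{t}\,ds$$
and $A_i$ is defined in the same way with $a_i$. The reflection $x\mapsto-x$ exchanges left and right endpoints, so it is enough to treat $B_i$.

**The integrand.** If the endpoint equals $b_i^*+th$, the integrand is $Q^+(t,h)$ for $h\ge0$ and $Q^-(t,h)$ for $h\le0$, where
$$Q^\pm(t,h)=h\int_0^1\rho_{b_i^*}^\pm(b_i^*+\eta th)\,d\eta.$$
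The number $h$ takes one of two values. If the minimum defining $b_i$ is attained by $z_i$, then $h=\zeta_i(v)$. If it is attained by $y_i+\sqrt{\psi_i}$, then
$$h=q_i(t,v,s):=\frac{v_i-s^2}{r_i+\sqrt{r_i^2+t(v_i-s^2)}},$$
which has the sign of $v_i-s^2$. By Lemma 13, we may assume that $0<v_i<1$. We now compute $B_i$ for $v\in C_\sigma$.

**Case 1: junction $i$ is a contact.** The first value applies for every $s$, so
$$B_i=Q^{\sigma_i}(t,\zeta_i(v)).$$

**Case 2: junction $i$ is a gap, or $i=N$.** The second value applies for every $s$, so
$$B_i=\int_0^{\sqrt{v_i}}Q^+(t,q_i)\,ds+\int_{\sqrt{v_i}}^1Q^-(t,q_i)\,ds.$$

**Case 3: junction $i$ is a tangency.** Here $z_i-y_i=r_i+t\zeta_i(v)>0$. The first value applies exactly when $(r_i+t\zeta_i(v))^2\le r_i^2+t(v_i-s^2)$, that is, when
$$s^2\le\vartheta(t,v):=v_i-\zeta_i(v)\big(2r_i+t\zeta_i(v)\big).$$
By (5.2), $\vartheta(0,\bar v)=\theta_i(\bar v)$ is a convex combination of $\bar v_i$ and $\bar v_{i+1}$. By Lemma 13, we may thus assume that $0<\vartheta<1$.

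If $\sigma_i=+$, then $\vartheta\le v_i$ and
$$B_i=\sqrt\vartheta\,Q^+(t,\zeta_i(v))+\int_{\sqrt\vartheta}^{\sqrt{v_i}}Q^+(t,q_i)\,ds+\int_{\sqrt{v_i}}^1Q^-(t,q_i)\,ds.$$
If $\sigma_i=-$, then $\vartheta\ge v_i$ and
$$B_i=\sqrt\vartheta\,Q^-(t,\zeta_i(v))+\int_{\sqrt\vartheta}^1Q^-(t,q_i)\,ds.$$

**Regularity.** Each right-hand side makes sense on a full neighborhood of $(0,\bar v)$, including $t\le0$ and $v\notin C_\sigma$. The functions $\sqrt{v_i}$ and $\sqrt\vartheta$ are analytic there, because their arguments stay positive. The functions $Q^\pm(t,\zeta_i(v))$ and $Q^\pm(t,q_i(t,v,s))$ are jointly $\mathcal C^k$ near the compact set $\{(0,\bar v)\}\times[0,1]$. In the piecewise analytic case, they extend holomorphically to a complex neighborhood of this set. The right-hand sides are therefore $\mathcal C^k$, respectively analytic.

Together with the corresponding formulas for $A_i$, they define $\Phi^\sigma$. The identity $\Phi=\Phi^\sigma$ for $v\in C_\sigma$ holds for $t>0$ by construction, and for $t=0$ by passing to the limit. ∎
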